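# Polylogarithmic Sweep Complexity of Finite-Horizon Markov Decision Processes with Horizon-Dependent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Policy Gradient (NPG) updates all $H$ decision rules of a finite-horizon Markov Decision Process (MDP) in one sweep over the model. When the transition kernels depend on the horizon, its known guarantees require at least $H$ sweeps, no fewer than backward induction. We determine how far this number can be reduced for linear MDPs with $d$ simplex features. Let $L=\log(H/\varepsilon)$. For fixed $d$, we construct a deterministic algorithm that finds an $\varepsilon$-optimal policy in $\mathcal O(L^{d^2})$ sweeps, with no mixing or distribution-mismatch assumption. If a sweep may carry $m\ge C_dL^{2d^2}$ policies, the algorithm needs only $\lceil 8dL/\log m\rceil$ sweeps. We prove a matching lower bound for all randomized algorithms: for fixed $d\ge3$, the optimal number of sweeps is $\Theta(\min\{H,\lceil L/\log m\rceil\})$. With known dynamics, the algorithm can be run with polylogarithmic parallel depth and nearly linear work. The analysis reduces the accumulation of errors across horizons to the coin problem for bounded-width branching programs.

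## 1 Introduction

Many Reinforcement Learning algorithms, including the Natural Policy Gradient (NPG) (Kakade, 2001), alternate between evaluating a policy and improving it everywhere. In a finite-horizon Markov Decision Process (MDP), such an iteration changes all $H$ decision rules at once, whereas backward induction determines them one after another. One may therefore hope that far fewer than $H$ iterations suffice.

Barua and Khodadadian (2026a) analyzed exact NPG with horizon-dependent kernels. They obtained $\mathcal O(H^2/\varepsilon)$ iterations with a constant step size, in both tabular and linear MDPs. With increasing step sizes, they obtained order $\vartheta_\rho\log(1/\varepsilon)$ iterations, where $\vartheta_\rho\ge H$ is a mismatch coefficient. They note that this gives no advantage over backward induction, and they ask whether the factors of $H$ are necessary. Their bound for linear MDPs does not benefit from a small feature dimension $d$.

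Horizon dependence makes a small dimension hard to exploit, for two reasons. First, there are $H$ unrelated Bellman operators, and the point at which one of them matters is determined by all the later ones. Second, errors made at different horizons add up. Tabulating the operators in advance thus appears to require a grid whose size is polynomial in $H$.

In this paper, we show that a grid of polylogarithmic size suffices if it is repeatedly recentered. We work with simplex features (Assumption 1) and write $L=\log(H/\varepsilon)$. Our main contributions are as follows:

- **Geometric convergence:** We construct an iteration that halves the error using polylogarithmically many policies (Theorem 1). For fixed $d$, it needs $\mathcal O(L^{d^2})$ policies in total, for any numbers of states and actions.
- **Matching lower bounds:** With $m$ policies per sweep and $m$ above a polylogarithmic threshold, its number of sweeps is optimal for fixed $d\ge3$, unless backward induction is faster. Among algorithms that use greedy policies, its dependence on $d$ is optimal too (Theorem 4 and Corollary 1).
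- **An advantage over backward induction:** With known dynamics, the iteration has polylogarithmic parallel depth and nearly linear work (Theorem 2). This also covers tabular MDPs with a fixed number of states.
- **The oracle of NPG:** With randomization, the iteration can be run on the exact projection oracle of Barua and Khodadadian (2026a), using $\mathcal O(L^{d^2})$ calls (Theorem 3).

### 1.1 Related work

Table 1 compares the guarantees that allow horizon-dependent kernels.

**Table 1:** Sweeps needed for an $\varepsilon$-optimal policy. The last four rows assume $d$ simplex features. The last two assume $d\ge3$ and $m\ge C_dL^{2d^2}$.

| Paper | Algorithm | Policies per sweep | Sweeps |
|---|---|---|---|
| Barua and Khodadadian (2026a) | NPG, constant step | 1 | $\mathcal O(H^2/\varepsilon)$ |
| Barua and Khodadadian (2026a) | NPG, increasing steps | 1 | $\mathcal O(\vartheta_\rho L)$, $\vartheta_\rho\ge H$ |
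| Hu et al. (2026) | Policy iteration | 1 | $H$ |
| Folklore | Uniform grid | $(H/\varepsilon)^{\mathcal O(d)}$ | 1 |
| **This paper** | Mesh iteration | 1 | $C_dL^{d^2}$ |
| **This paper** | Mesh iteration | $m$ | $\lceil 8dL/\log m\rceil$ |
| **This paper** | Any algorithm | $m$ | $\Omega(\min\{H,L/\log m\})$ |

Barua and Khodadadian (2026b) proved that their $H^2/\varepsilon$ bound is tight for NPG with step size $1/H$. For discounted MDPs, Johnson et al. (2023) and Nanda and Chen (2026) obtained geometric rates without a mismatch coefficient. Their iteration counts remain at least linear in the effective horizon.

Solving general finite-horizon MDPs is P-complete (Papadimitriou and Tsitsiklis, 1987). Deterministic and linear-quadratic problems can be parallelized over time (Särkkä and García-Fernández, 2023). Solving time intervals separately incurs an error governed by the diameter (Song and Xu, 2020). Interior-point methods exploit banded structure, but their iteration bounds grow like $\sqrt H$ (Dong et al., 2021). We know of no earlier polylogarithmic bound on sweeps, or on depth at nearly linear work, for stochastic horizon-dependent dynamics.

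Several of our ingredients are classical:

- grids around a trial trajectory (Heidari et al., 1971);
- upper bounds by convex interpolation (Lovejoy, 1991);
- geometric grids, used with ratio $1+\mathcal O(\varepsilon/H)$ by Halman et al. (2014);
- prefix computation (Ladner and Fischer, 1980).

The coin problem was studied by Brody and Verbin (2010) and Steinberger (2013), and we use the form proved by Steinke et al. (2014). Our main new step is the reduction to that result. The lower bounds follow the pattern of pointer chasing (Nisan and Wigderson, 1993) and of lower bounds for parallel convex optimization (Nemirovski, 1994).

## 2 Preliminaries

### 2.1 Finite-Horizon Markov Decision Process

An MDP has finite sets $\mathcal S$ and $\mathcal A$, kernels $P^h(\cdot\mid s,a)$, and rewards $R^h(s,a)\in[0,1]$ for $h\in[H]$. A policy $\pi=(\pi^1,\dots,\pi^H)$ has values $V^{\pi,h}$ and action values $Q^{\pi,h}$, and a star marks optimal quantities. We call $\pi$ *$\varepsilon$-optimal* if $V^{\star,h}(s)-V^{\pi,h}(s)\le\varepsilon$ for all $h$ and $s$.

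Throughout, $H\ge4$, $0<\varepsilon\le1$, $d\ge2$, logarithms are in base 2, and $L=\log(H/\varepsilon)$. The symbol $C_d$ denotes a constant that depends only on $d$. Vector inequalities hold coordinatewise. The norm $\|\cdot\|$ is the largest absolute value over all coordinates and, for a sequence, over all horizons.

### 2.2 Linear MDP

We consider the simplex-feature model of Jin et al. (2020), also called soft state aggregation.

**Assumption 1.** There are features $\phi(s,a)\in\Delta([d])$, distributions $\omega^h_1,\dots,\omega^h_d\in\Delta(\mathcal S)$, and vectors $\zeta^h\in[0,1]^d$ such that
$$P^h(\cdot\mid s,a)=\langle\phi(s,a),\omega^h(\cdot)\rangle,\qquad R^h(s,a)=\langle\phi(s,a),\zeta^h\rangle .$$

We call the indices $i\in[d]$ *classes*. A linear MDP whose features have a convex hull with $d$ vertices can be rewritten in this form.

We have $Q^{\pi,h}(s,a)=\langle\phi(s,a),w^{\pi,h}\rangle$, where $w^{\pi,H}=\zeta^H$ and, for $h<H$,
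$$w^{\pi,h}=\zeta^h+M^{\pi,h}w^{\pi,h+1},\qquad M^{\pi,h}:=\sum_{s,a}\pi^{h+1}(a\mid s)\,\omega^h(s)\,\phi(s,a)^\top. \tag{1}$$
Each $M^{\pi,h}$ is a $d\times d$ stochastic matrix. The optimal weights satisfy $w^{\star,h}=F^h(w^{\star,h+1})$, where
$$F^h(x)_i:=\zeta^h_i+\sum_s\omega^h_i(s)\max_a\langle\phi(s,a),x\rangle\qquad(h<H).$$
We set $F^H(x):=\zeta^H+x$ and take all weights at horizon $H+1$ to be zero.

A decision rule is *greedy for $x$* if it maximizes $\langle\phi(s,a),x\rangle$, with ties broken by a fixed order on $\mathcal A$. If $\pi^{h+1}$ is greedy for $x$, then $F^h(x)=\zeta^h+M^{\pi,h}x$.

**Definition 1.** A *sweep of width $m$* takes $m$ policies and returns all the vectors $\zeta^h$ and all the matrices $M^{\pi,h}$ of these policies. The sweep is *greedy* if each decision rule is greedy for some vector. An algorithm knows $\mathcal S,\mathcal A,H,\phi$ and accesses $\omega,\zeta$ only through sweeps.

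A sweep is one pass over the states that maintains $\mathcal O(md^2H)$ running sums and treats the horizons independently. An iteration of exact NPG or policy iteration can be carried out by a sweep of width one, followed by the recursion (1). Backward induction takes $H$ greedy sweeps of width one.

## 3 Geometric Convergence

### 3.1 Mesh Iteration

Call $F:\mathbb R^d\to\mathbb R^d$ a *Bellman map* if each coordinate is the maximum of finitely many functions $c+\langle p,x\rangle$ with $p\in\Delta([d])$. Bellman maps are convex and monotone, satisfy $F(x+c\mathbf 1)=F(x)+c\mathbf 1$, and are closed under composition. Each $F^h$ is a Bellman map.

Given Bellman maps $F^1,\dots,F^N$, their *solution* $w$ is defined by $w^{N+1}=0$ and $w^h=F^h(w^{h+1})$. A *supersolution* is a sequence with $z^{N+1}=0$ and $z^h\ge F^h(z^{h+1})$. By monotonicity, $z\ge w$.

We fix affine subspaces $\mathcal W^h=\mathcal W^h+\mathbb R\mathbf 1$ with $F^h(\mathcal W^{h+1})\subseteq\mathcal W^h$, and all iterates at horizon $h$ lie in $\mathcal W^h$. Outside Section 3.4, $\mathcal W^h=\mathbb R^d$.

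Fix $\delta\in(0,1]$ and $\tau\in(0,1/4]$. Consider the grid
$$\{0\}\cup\{\pm\tau(1+\delta)^k:0\le k\le K\},$$
where $K$ is the least integer with $\tau(1+\delta)^K\ge2H^2$. Given a center $z\in\mathcal W$, a *cell* is a nonempty set of the form
$$\{y\in\mathcal W:\ y_d=z_d,\ \ (y-z)_k-(y-z)_l\in J_{kl}\text{ for all }k<l\},$$
where each $J_{kl}$ is a closed interval between consecutive grid points. The *mesh* $X(z)$ consists of the vertices of all cells.

**Lemma 1 (Mesh).** The mesh contains $z$ and has at most $\big(2d^2\delta^{-1}\log(2H^2/\tau)\big)^{d-1}$ points. Every $x\in\mathcal W$ with $\|x-z\|\le H^2$ is a convex combination $x=\sum_j\lambda_jy_j$ of points $y_j\in X(z)+\mathbb R\mathbf 1$ such that
$$|(y_j-x)_k-(y_j-x)_l|\le\delta\,|(x-z)_k-(x-z)_l|+\tau\qquad\text{for all }j,k,l. \tag{2}$$

Using such a representation, define the interpolant $\widehat F(x):=\sum_j\lambda_jF(y_j)$, and set $\widehat F(x):=+\infty$ if $\|x-z\|>H^2$. The interpolant is determined by the values of $F$ on $X(z)$. By convexity, $\widehat F\ge F$.

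**Mesh iteration** maps a supersolution $z_t$ to
$$z_{t+1}^{H+1}=0,\qquad z_{t+1}^h=\widehat F^h(z_{t+1}^{h+1}),\qquad\text{where }\widehat F^h\text{ uses the mesh }X(z_t^{h+1}). \tag{3}$$
The meshes depend only on $z_t$. One greedy sweep therefore supplies all the required values: its $j$-th policy is greedy for the $j$-th mesh point at every horizon. The recursion (3) itself does not access the model.

### 3.2 Contraction

The interpolation errors in (3) accumulate along a Markov chain on the $d$ classes. We will bound each error by $\mathcal O(\delta)$ times the one-step fluctuation of $z_t-z_{t+1}$, which is nearly a supermartingale for this chain. The total fluctuation of a bounded martingale can be of order $\sqrt H$ (Mertens and Zamir, 1977). The following result implies that it is much smaller on $d$ states.

A *read-once branching program of width $k$* has a state in $[k]$ with a fixed initial value. It reads $\xi_1,\dots,\xi_n\in\{\pm1\}$ in order, updates its state by an arbitrary time-dependent rule, and outputs 0 or 1 according to its final state.

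**Fact 1 (Steinke et al., 2014, Theorem 1.5).** For each $k\ge3$ there is $c_k\ge1$ with the following property. If $n\ge2$, $f$ is computed by such a program, and $\xi$ is uniform on $\{\pm1\}^n$, then
$$\sum_{t=1}^n\big|\mathbb E[\xi_tf(\xi)]\big|\le c_k(\log n)^{k-2}.$$

Set $\Lambda:=192\,c_{d+2}(\log H)^d$. Given $d\times d$ stochastic matrices $B^1,\dots,B^N$ and nonnegative vectors $r^1,\dots,r^N$, write
$$\Sigma(r):=\max_{h,i}\Big(\sum_{t=h}^NB^h\cdots B^{t-1}r^t\Big)_i$$
for the largest expected total of $r$ along the chain.

**Lemma 2 (Variation bound).** Let $N\le H$ and $u^1,\dots,u^{N+1}\in\mathbb R^d$. Define
$$b^h:=u^h-B^hu^{h+1},\qquad v^h_i:=\sum_kB^h_{ik}\,\big|u^{h+1}_k-(B^hu^{h+1})_i\big|.$$
Then $\Sigma(v)\le\Lambda\big(\|u\|+\Sigma(b_-)\big)$, where $b_-=\max\{-b,0\}$.

The next proposition shows that a relative mesh width of order $1/\Lambda$ is enough for a contraction.

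**Proposition 1.** Let $F^1,\dots,F^N$, with $N\le H$, be Bellman maps with solution $w$. Let $z$ be a supersolution with $\|z-w\|\le H^2$. Let $0<\gamma\le1/2$ and $\delta=\gamma/(4\Lambda)$, and let $\widehat F^h$ use the mesh $X(z^{h+1})$. If $x^{N+1}=0$ and
$$F^h(x^{h+1})\le x^h\le\widehat F^h(x^{h+1})\qquad\text{for all }h,$$
then $x$ is a supersolution, $\|x-z\|\le H^2$, and
$$\|x-w\|\le\gamma\,\|z-w\|+2H\tau .$$

We now state the first main result.

**Theorem 1 (Polylogarithmically many sweeps).** Under Assumption 1, mesh iteration finds an $\varepsilon$-optimal policy using either of the following:

(a) at most $C_dL^{d^2}$ greedy sweeps of width one;

(b) at most $\lceil8dL/\log m\rceil$ greedy sweeps of width $m$, for any $m\ge C_dL^{2d^2}$.

For fixed $d$, polylogarithmic width thus gives $\mathcal O(L/\log L)$ sweeps. Width $H^{\alpha}$, for any fixed $\alpha>0$, gives inverse-polynomial accuracy in a constant number of sweeps.

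### 3.3 Parallel Time

The recursion (3) is inexpensive but sequential. Since Proposition 1 holds for all Bellman maps, it also applies to compositions over dyadic intervals of horizons. This removes the sequential part. Below, work and depth count arithmetic operations and comparisons.

**Theorem 2.** Suppose that the dynamics are known and that either Assumption 1 holds or the MDP is tabular with $|\mathcal S|=d$. Then an $\varepsilon$-optimal policy can be computed deterministically with work $C_dH|\mathcal S||\mathcal A|L^{C_d}$ and depth $C_dL^{C_d}\log(2|\mathcal S||\mathcal A|)$.

For fixed $d$, this work is within a polylogarithmic factor of that of backward induction, whose depth is at least $H$.

### 3.4 Exact Projection Oracle

If the features span $\mathbb R^d$, the population-projection oracle of Barua and Khodadadian (2026a) returns the vectors $w^{\pi,1},\dots,w^{\pi,H}$. We allow it to be called on any policy. It reveals less than a sweep, but random mixtures of policies recover the information that mesh iteration needs.

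**Theorem 3.** Suppose that Assumption 1 holds and the features span $\mathbb R^d$. There is a randomized algorithm that makes at most $C_dL^{d^2}$ oracle calls and returns an $\varepsilon$-optimal policy with probability one.

This reduction relies on the answers being exact. A short resisting-oracle argument shows that it also needs randomization. In particular, no deterministic step size rule based on the oracle's answers gives NPG a comparable guarantee.

**Proposition 2.** Let a deterministic algorithm make $T$ oracle calls, where $(T+1)\lceil\log H\rceil\le H/2$. On some MDP satisfying Assumption 1 with $d=3$, four states, and two actions, its output has optimality gap at least $H/4$.

## 4 Lower Bounds

Mesh iteration reduces the error by a power of $m$ in each sweep. We now show that no algorithm does better.

**Theorem 4.** There is a universal constant $C$ with the following property. Let $d\ge3$, $m\ge1$, and $1\le T\le H-2$. For every randomized algorithm that makes $T$ sweeps of width $m$, there is an MDP satisfying Assumption 1 on which, with probability greater than $1/3$, its output $\pi$ satisfies
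$$\max_s\big(V^{\star,1}(s)-V^{\pi,1}(s)\big)>
\begin{cases}
H\,(2mT)^{-CT}&\text{(a) for arbitrary sweeps},\\[2pt]
H\,\big(d\,(2mT)^{1/d}\big)^{-CT}&\text{(b) for greedy sweeps}.
\end{cases}$$

In part (a), an arbitrary policy can measure a linear functional of the kernel to infinite precision. We therefore hide the solution in a Gaussian perturbation of the kernel. Combining Theorems 1 and 4 gives the optimal number of sweeps.

**Corollary 1.** Let $d\ge3$ and $m\ge C_dL^{2d^2}$. The number of greedy sweeps of width $m$ needed to find an $\varepsilon$-optimal policy with probability $2/3$ is
$$\Theta\Big(\min\Big\{H,\Big\lceil\frac{d\log(H/\varepsilon)}{\log m}\Big\rceil\Big\}\Big),$$
with universal constants. Arbitrary sweeps reduce this number by at most a factor $\mathcal O(d)$.

**Remark 1.** For width one, our bounds do not match. Theorem 4(a) gives $\Omega(\min\{H,L/\log L\})$ sweeps, whereas Theorem 1(a) gives $C_dL^{d^2}$.

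## 5 Conclusion

For a fixed number of simplex features, the polynomial dependence on $H$ in the guarantees for NPG and backward induction can be replaced by a polylogarithmic one, even when the dynamics change arbitrarily with the horizon. Above a polylogarithmic width, we have determined the optimal number of sweeps.

The exponent $d^2$ is large, and we make no claim of practical efficiency. We do not know whether $\mathrm{poly}(d,L)$ policies suffice. We also do not know whether Theorem 1 extends to linear MDPs whose features fill a general convex body.

# Appendix

## A Geometric Convergence Proofs

### A.1 Supporting Lemmas

**Proof of Lemma 1.** Since $\log(1+\delta)\ge\delta$, the grid has $2K+3\le3\delta^{-1}\log(2H^2/\tau)$ points. The cells are therefore cut out by at most $2d^2\delta^{-1}\log(2H^2/\tau)$ hyperplanes, in a space of dimension at most $d-1$. Each vertex is determined by as many hyperplanes as this dimension, which gives the count. The point $z$ is a vertex because $0$ is a grid point.

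Let $\|x-z\|\le H^2$. All differences $(x-z)_k-(x-z)_l$ lie in $[-2H^2,2H^2]$, so a translate $x-c\mathbf 1$ lies in a cell. Cells are bounded polytopes, so this translate is a convex combination of the vertices of its cell. Let the $y_j$ be these vertices plus $c\mathbf 1$.

The numbers $(y_j-z)_k-(y_j-z)_l$ and $(x-z)_k-(x-z)_l$ both lie in $J_{kl}$. The length of $J_{kl}$ is at most $\tau+\delta|t|$ for every $t\in J_{kl}$. This proves (2). $\square$

**Proof of Lemma 2.** We first assume $\|u\|\le1/4$ and $\Sigma(|b|)\le1/4$, and we prove
$$\Sigma(v)\le16\,c_{d+2}(\log H)^d. \tag{4}$$

*Step 1: removing the drift.* Add two absorbing states, at which $u$ takes the values $+1$ and $-1$. Write $\bar u^h_i=(B^hu^{h+1})_i$ and
$$q^h_i:=\frac{|b^h_i|}{1-\operatorname{sgn}(b^h_i)\,\bar u^h_i}\le2|b^h_i|\le\frac12 .$$
Define $\widetilde B^h$ as follows. From $i\in[d]$, jump with probability $q^h_i$ to the absorbing state of value $\operatorname{sgn}(b^h_i)$, and otherwise follow $B^h$. The choice of $q^h_i$ gives $\widetilde B^hu^{h+1}=u^h$ on all $d+2$ states.

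*Step 2: a branching program.* For $i,k\in[d]$, let $\chi^h_{ik}=\operatorname{sgn}(u^{h+1}_k-\bar u^h_i)$ and
$$E^h_{ik}:=\tfrac12(1-q^h_i)\,B^h_{ik}\Big(\chi^h_{ik}-\sum_lB^h_{il}\chi^h_{il}\Big).$$
Let $E^h$ vanish in the rows and columns of the absorbing states. Its rows sum to zero and $|E^h_{ik}|\le\widetilde B^h_{ik}$, so both matrices $\widetilde B^h\pm E^h$ are stochastic. Moreover,
$$(E^hu^{h+1})_i=\tfrac12(1-q^h_i)\,v^h_i\ge\tfrac14v^h_i .$$

Fix $h$ and $i\in[d]$. For signs $\xi_h,\dots,\xi_N$, define
$$f(\xi):=\Big((\widetilde B^h+\xi_hE^h)\cdots(\widetilde B^N+\xi_NE^N)\,u^{N+1}\Big)_i .$$
Every stochastic matrix is a mixture of stochastic matrices with entries in $\{0,1\}$, and $u^{N+1}$ is a mixture of sign vectors. Choose these components independently for each time and each sign. Then $f$ is an average of functions $2g-1$, where each $g$ is computed by a program of width $d+2$. We pad these programs to length $H$.

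By Step 1, $\mathbb E[\xi_tf(\xi)]=(\widetilde B^h\cdots\widetilde B^{t-1}E^tu^{t+1})_i$. Fact 1 therefore gives
$$\sum_{t=h}^N\sum_{k\in[d]}(\widetilde B^h\cdots\widetilde B^{t-1})_{ik}\,v^t_k\le8\,c_{d+2}(\log H)^d. \tag{5}$$

*Step 3: returning to the original chain.* Run the chain $B$ from $(h,i)$. When it is at $k$ at time $t$, mark this step with probability $q^t_k$, independently of the transition.

The left side of (5) is the expected total of $v$ up to and including the first mark. A mark occurs with probability at most $2\Sigma(|b|)\le1/2$. After the first mark, the conditional expected total is at most $\Sigma(v)$. Maximizing over $(h,i)$ gives
$$\Sigma(v)\le8\,c_{d+2}(\log H)^d+\tfrac12\Sigma(v),$$
which is (4).

For general $u$, scaling gives $\Sigma(v)\le64\,c_{d+2}(\log H)^d\big(\|u\|+\Sigma(|b|)\big)$. The expected total of $b$ telescopes and is at most $2\|u\|$. Since $|b|=b+2b_-$, we have $\Sigma(|b|)\le2\|u\|+2\Sigma(b_-)$. The lemma follows. $\square$

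**Proof of Proposition 1.** By hypothesis, $x$ is a supersolution, so $x\ge w$. Write $\ell=\|z-w\|$. We use induction on $N$, the case $N=0$ being trivial. The statement for the horizons $2,\dots,N$ gives $\|x^{h+1}-z^{h+1}\|\le H^2$ for every $h\ge1$. Thus Lemma 1 applies at every horizon.

Fix $h$, and let $x^{h+1}=\sum_j\lambda_jy_j$ be the representation that defines $\widehat F^h$. For each $j$, choose a vector $a_j$ and a stochastic matrix $B_j$ such that $a_j+B_jy\le F^h(y)$ for all $y$, with equality at $y_j$. Put $a^h=\sum_j\lambda_ja_j$ and $B^h=\sum_j\lambda_jB_j$. Then
$$a^h+B^hy\le F^h(y)\qquad\text{for all }y. \tag{6}$$
With $\eta_j=y_j-x^{h+1}$, we also have
$$\widehat F^h(x^{h+1})=a^h+B^hx^{h+1}+\sum_j\lambda_jB_j\eta_j .$$

Let $u=z-x$, and define $b$ and $v$ as in Lemma 2. Using $\sum_j\lambda_j\eta_j=0$ and then (2),
$$\begin{aligned}
\Big(\sum_j\lambda_jB_j\eta_j\Big)_i
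&=\sum_j\lambda_j\sum_{k,l}(B_j)_{ik}B^h_{il}\,(\eta_{j,k}-\eta_{j,l})\\
&\le\delta\sum_{k,l}B^h_{ik}B^h_{il}\,|u^{h+1}_k-u^{h+1}_l|+\tau\\
&\le2\delta v^h_i+\tau=:r^h_i .
\end{aligned}$$
Hence $x^h\le a^h+B^hx^{h+1}+r^h$. Applying (6) at $w^{h+1}$ and at $z^{h+1}$ gives
$$x^h-w^h\le B^h(x^{h+1}-w^{h+1})+r^h,\qquad u^h\ge B^hu^{h+1}-r^h .$$

The first inequality yields $\|x-w\|\le\Sigma(r)$, and so $\|u\|\le\ell+\Sigma(r)$. The second yields $b_-\le r$. By Lemma 2,
$$\Sigma(r)\le2\delta\,\Sigma(v)+H\tau\le2\delta\Lambda\big(\ell+2\Sigma(r)\big)+H\tau=\frac\gamma2\,\ell+\gamma\,\Sigma(r)+H\tau .$$
Since $\gamma\le1/2$, we obtain $\|x-w\|\le\Sigma(r)\le\gamma\ell+2H\tau\le H^2$. Both $x-w$ and $z-w$ have entries in $[0,H^2]$, so $\|x-z\|\le H^2$. $\square$

### A.2 Proofs of the Upper Bounds

**Proof of Theorem 1.** Start from the supersolution $z_0^h=(H-h+1)\mathbf 1$, which satisfies $\|z_0-w^\star\|\le H^2$. Take $\tau=\varepsilon/(8H^2)$ and $\delta=\gamma/(4\Lambda)$. Proposition 1, applied to successively longer tails, shows that (3) is well defined. It also gives
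$$\|z_T-w^\star\|\le\gamma^TH^2+4H\tau\le\varepsilon/H\qquad\text{for }T=\lceil4L/\log(1/\gamma)\rceil .$$

Let $\pi^h$ be greedy for $z_T^h$. Since $0\le z_T-w^\star\le\varepsilon/H$, each chosen action satisfies $Q^{\star,h}(s,a)\ge V^{\star,h}(s)-\varepsilon/H$. Summing along the trajectory shows that $\pi$ is $\varepsilon$-optimal.

By Lemma 1, each mesh has at most $(A_dL^{d+1}/\gamma)^{d-1}$ points, where $A_d\ge2$ depends only on $d$.

For (a), take $\gamma=1/2$ and submit the policies one at a time. There are $\mathcal O(L)$ iterations, each with at most $C_dL^{d^2-1}$ policies.

For (b), let $m\ge A_d^{2d}L^{2d^2}$ and take $\gamma=m^{-1/(2d-2)}\le1/2$. Each mesh then has at most $(A_dL^{d+1})^{d-1}\sqrt m\le m$ points, and $T\le\lceil8dL/\log m\rceil$. $\square$

**Proof of Theorem 2.** In the tabular case, use the Bellman maps
$$F^h(x)_s=\max_a\{R^h(s,a)+\langle P^h(\cdot\mid s,a),x\rangle\}.$$
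In both cases, one evaluation of $F^h$ has work $C_d|\mathcal S||\mathcal A|$ and logarithmic depth. As in the preceding proof, it suffices to find a supersolution within $\varepsilon/H$ of the solution $w$. After padding with identity maps, we may assume $H=2^n$. Take
$$\gamma=\frac1{2(n+1)},\qquad\tau=\frac{\varepsilon}{8H^2(n+1)}.$$

*An interpolant that is a Bellman map.* For a Bellman map $F$ and a mesh $X$, define
$$(\mathcal I_XF)(x)_i:=\max_{p\in\Delta([d])}\ \min_{y\in X}\ \{F(y)_i+\langle p,x-y\rangle\}.$$
This is a linear program in which $x$ enters only the objective, so $\mathcal I_XF$ is a Bellman map. Taking $p$ to be the slope of an active piece of $F_i$ at $x$ gives $\mathcal I_XF\ge F$. Bounding the minimum by an average gives $\mathcal I_XF\le\widehat F$, and also $\mathcal I_XF=F$ on $X$. Given $F$ on $X$, the map can be evaluated in $C_dL^{C_d}$ operations by enumerating vertices.

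*Upward pass.* Let $z$ be a supersolution with $\ell=\|z-w\|\le H^2$, and write $X^h=X(z^h)$. Define $G_{[h,h+1)}=\mathcal I_{X^{h+1}}F^h$. For a longer dyadic interval $[a,b)$ with midpoint $c$, define
$$G_{[a,b)}=\mathcal I_{X^b}\big(G_{[a,c)}\circ G_{[c,b)}\big).$$
Each map is stored through its values on the mesh. Intervals of equal length are processed in parallel.

Let $w_{(k)}$ be the solution for the maps on intervals of length $2^k$, defined at their endpoints, and let $w_{(-1)}=w$. Since $z^b\in X^b$, the sequence $z$ is a supersolution at every level. Hence $w\le w_{(k)}\le z$.

For $k\ge1$, apply Proposition 1 to the compositions $G_{[a,c)}\circ G_{[c,b)}$, whose solution is the restriction of $w_{(k-1)}$. For $k=0$, apply it to the maps $F^h$. At the endpoints of level $k$, this gives
$$w_{(k)}\le w_{(k-1)}+\beta\mathbf 1,\qquad\beta:=\gamma\ell+2H\tau. \tag{7}$$

*Downward pass.* Set $x^{H+1}=0$ and $x^1=G_{[1,H+1)}(0)$. Proceeding from long intervals to short ones, set $x^c=G_{[c,b)}(x^b)$. If $x^a\ge G_{[a,b)}(x^b)$, then $x^a\ge G_{[a,c)}(x^c)$. By induction, $x$ is a supersolution for $F^1,\dots,F^H$.

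The maps are monotone and commute with constants. Downward induction using (7) therefore gives $x\le w_{(k)}+(n-k)\beta\mathbf 1$ at the endpoints of level $k$. Consequently,
$$\|x-w\|\le(n+1)\beta=\frac\ell2+\frac\varepsilon{4H}.$$

After $\mathcal O(L)$ repetitions, the error is at most $\varepsilon/H$. Each repetition has $\mathcal O(\log H)$ levels and $\mathcal O(H)$ intervals, with polylogarithmically many evaluations per interval. This gives the stated work and depth. $\square$

### A.3 Exact Projection Oracle Proofs

**Proof of Theorem 3.** We use the following observation. Let $\Phi$ be a polynomial map from a polytope to $\mathbb R^n$. Then the images of $n$ independent uniform points almost surely span the linear span of the image of $\Phi$. Indeed, while the current span is smaller, some linear functional vanishes on it but not on the whole image. Its composition with $\Phi$ is a nonzero polynomial, which is almost surely nonzero at the next point.

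*The subspaces.* Query $d+1$ uniformly random policies $\mu_1,\dots,\mu_{d+1}$. Apply the observation to $\pi\mapsto(1,w^{\pi,h})$. Almost surely, for every $h$, the vectors $w^{\mu_j,h}$ have the same affine hull $\mathcal V^h$ as the set of all $w^{\pi,h}$. Put $\mathcal W^h=\mathcal V^h+\mathbb R\mathbf 1$.

The matrix $M^{\pi,h}$ depends only on $\pi^{h+1}$, and $w^{\pi,h+1}$ does not depend on $\pi^{h+1}$. By (1), every map $x\mapsto\zeta^h+M^{\pi,h}x$ therefore sends $\mathcal W^{h+1}$ into $\mathcal W^h$. The same then holds for $F^h$.

The sequence $z_0^h=w^{\mu_1,h}+H(H+1-h)\mathbf 1$ lies in these subspaces. It is a supersolution with error at most $H^2$. Thus the proof of Theorem 1(a) applies, provided that we can evaluate $\zeta^h+M^{\pi,h}x$ for a given $\pi$, all $h<H$, and all $x\in\mathcal W^{h+1}$.

*Simulating a sweep.* Put $\mu_0=\pi$. For $\lambda=(\lambda^h)_h$ with $\lambda^h\in\Delta(\{0,\dots,d+1\})$, define $\pi_\lambda^h=\sum_j\lambda^h_j\mu_j^h$. By (1),
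$$w^{\pi_\lambda,h}=\sum_j\lambda_j^{h+1}\big(\zeta^h+M^{\mu_j,h}w^{\pi_\lambda,h+1}\big).$$
This is a fixed linear function of $\Phi^h(\lambda):=\lambda^{h+1}\otimes(1,w^{\pi_\lambda,h+1})$. The vector $\Phi^h(\lambda)$ is observed and is polynomial in $\lambda$.

After $(d+1)(d+2)$ calls with uniform $\lambda$, this linear function is almost surely known on the span of the image of $\Phi^h$, for every $h$. Choosing $\lambda^{h+1}=e_0$ and $\lambda^t=e_j$ for $t\ge h+2$ shows that the image contains $e_0\otimes(1,w^{\mu_j,h+1})$.

Hence $\zeta^h+M^{\pi,h}x$ is known on $\mathcal V^{h+1}$. Since $M^{\pi,h}\mathbf 1=\mathbf 1$, it is known on $\mathcal W^{h+1}$. $\square$

**Proof of Proposition 2.** Take states $\{o,1,2,3\}$ and actions $\{1,2\}$, with $\phi(o,a)=e_a$ and $\phi(i,a)=e_i$. Treat the output as call $T+1$. Let $n=\lceil\log H\rceil$ and $h_j=(T+1-j)n+1$.

For $h\ge h_0$, class $i$ moves to state $i$ and $\zeta^h=(1,0,1)$. All earlier rewards are zero. Set $a_{h_0}=1$, and write $\bar a$ for the action other than $a$.

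When call $j$ submits $\pi$, we fix the horizons $h_j\le h<h_{j-1}$. Choose $a_h$ with $\pi^h(a_h\mid o)\le1/2$, and put
$$\beta_j=\prod_{h=h_j+1}^{h_{j-1}}\pi^h(a_h\mid o)\le2^{1-n}\le\frac2H .$$
The classes $a_h$, $\bar a_h$, and $3$ move to the states $o$, $\bar a_{h+1}$, and $3$, respectively. There are two exceptions at $h=h_j$: class 3 moves to $o$, and class $\bar a_h$ is diverted to state 3 with probability $\beta_j$.

Under any policy, the classes $a_{h_{j-1}}$ and $3$ have a common weight $\alpha$ at horizon $h_{j-1}$. Let $\alpha'$ be the remaining weight, and let $\beta$ be the product above for this policy. At horizon $h_j$, the classes $a_{h_j}$ and $3$ have weight $\alpha'+\beta(\alpha-\alpha')$. The remaining class has weight $\alpha'+\beta_j(\alpha-\alpha')$.

For the submitted policy, all three weights are equal. They keep this value at all earlier horizons, whatever the kernels there are. Call $j$ can therefore be answered consistently with all later choices.

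Always playing $a_h$ is optimal. For this policy, each block multiplies $\alpha-\alpha'$ by $1-\beta_j$. At horizon 1, the difference is at least $\frac H2(1-2/H)^{T+1}\ge H/4$. The output policy has equal weights at horizon 1, so its value at $o$ is at most $w^{\star,1}_{\bar a_1}\le V^{\star,1}(o)-H/4$. $\square$

## B Lower Bound Proofs

Both constructions contain states $1,\dots,d$ with $\phi(i,a)=e_i$. For $h\ge T+2$, class $i$ moves to state $i$. For $h\le T+1$, the rewards are zero and the kernels are drawn independently at random. By averaging, it suffices to bound the failure probability over the random instance and the algorithm's seed. We write $h_t=T+2-t$ and use $H-T-1\ge H/(T+2)$.

### B.1 Arbitrary Sweeps

**Proof of Theorem 4(a).** It suffices to treat $d=3$, since unused classes can be added. For a large universal integer $C_0$, let
$$n=C_0(mT)^3,\qquad\sigma=n^{-1/4},\qquad\kappa=\frac1{2n(n+1)} .$$

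*The instance.* There are two actions and additional states $s_0,\dots,s_n$, with
$$\phi(s_k,1)=e_1,\qquad\phi(s_k,2)=\tfrac kn\,e_2+\big(1-\tfrac kn\big)e_3 .$$
For $h\ge T+2$, let $\zeta^h=(\frac12,1,0)$. Write $[s]$ for the point mass at $s$, and put $\nu=\frac1{2(n+1)}\sum_k[s_k]+\frac12[3]$.

For $h\le T+1$, draw $g^h\sim\mathcal N(0,\sigma^2I_{n-1})$ and set
$$\omega^h_3=\nu,\qquad\omega^h_2=\nu+\kappa([2]-[3]),$$
$$\omega^h_1=\nu+\tfrac\kappa2([2]-[3])+\kappa n\sum_{k=1}^{n-1}g^h_k\big([s_{k-1}]-2[s_k]+[s_{k+1}]\big).$$

Call the instance *valid* if all $|g^h_k|\le1/4$. In that case, the $\omega^h_i$ are probability distributions. The instance is invalid with probability $p_0\le2(T+1)ne^{-\sqrt n/32}$. On invalid instances, we still define the answers by (1), and we extend the algorithm arbitrarily to such answers.

Let $\psi(\theta)\in\mathbb R^{n-1}$ have coordinates $(1-|n\theta-k|)_+$. Define
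$$\theta^{T+2}=\tfrac12,\qquad\theta^h=\tfrac12+\langle g^h,\psi(\theta^{h+1})\rangle,\qquad D^h=(H-T-1)\kappa^{T+2-h}.$$
On a valid instance, $\theta^h\in[1/4,3/4]$, and
$$w_2^{\star,h}-w_3^{\star,h}=D^h,\qquad w_1^{\star,h}-w_3^{\star,h}=D^h\theta^h .$$
This follows by backward induction from two identities. First, $V^{\star,h}(s_k)=w_3^{\star,h}+D^h\max\{\theta^h,k/n\}$. Second, the second difference of $k\mapsto n\max\{\theta,k/n\}$ equals $\psi_k(\theta)$.

*Hidden points.* Each policy in a sweep reveals at most three linear functionals of each $g^h$. Their coefficients are fixed before that sweep. Let $\Pi^h_t$ be the orthogonal projection onto the span of the functionals from the first $t$ sweeps. Its rank is at most $3mT$.

Call $\theta\in[1/4,3/4]$ *hidden from* $\Pi$ if $\|\Pi\psi(\theta)\|_2\le1/2$. For $\theta\in[1/4,3/4]$, the vector $\psi(\theta)$ is a convex combination of two adjacent basis vectors. This has two consequences.

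1. We have $\|\psi(\theta)\|_2^2\ge1/2$. Hence a hidden point satisfies $\|(I-\Pi)\psi(\theta)\|_2\ge1/2$.
2. Since $\sum_k\|\Pi e_k\|_2^2\le3mT$, at most $12mT$ indices satisfy $\|\Pi e_k\|_2>1/2$. Hence the points of $[1/4,3/4]$ that are not hidden have total length at most $24mT/n$.

*One horizon per sweep.* Let $\mathcal F_t$ be generated by the seed, the first $t$ answers, and the vectors $g^h$ with $h\ge h_t$. Let $\mathcal E_t\in\mathcal F_t$ be the event that $\theta^{h_t}$ is hidden from $\Pi_t^{h_t-1}$. The event $\mathcal E_0$ is certain.

All observations are linear, and each is chosen as a function of the seed and the earlier observations. Given $\mathcal F_t$, the component $(I-\Pi^h_t)g^h$ for $h<h_t$ is therefore centered Gaussian with covariance $\sigma^2(I-\Pi^h_t)$. On $\mathcal E_t$, it follows that $\theta^{h_{t+1}}$ is conditionally Gaussian with standard deviation at least $\sigma/2$. Its conditional density is thus at most $1/\sigma$.

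For $t<T$, the projections $\Pi^h_{t+1}$ are $\mathcal F_t$-measurable. Hence the probability that the instance is valid, $\mathcal E_t$ holds, and $\mathcal E_{t+1}$ fails is at most $24mT/(n\sigma)$. Summing over $t$ gives
$$\mathbb P(\mathcal E_T)\ge1-p_0-24mT^2n^{-3/4}.$$

*The final decision.* Condition on $\mathcal F_T$, which determines the output, and assume $\mathcal E_T$. Let $\bar\theta$ be the conditional mean of $\theta^1$. If $\bar\theta\notin[0,1]$, the instance is invalid with conditional probability at least $1/2$.

Otherwise, choose $k$ with $|k/n-\bar\theta|\le1/n$. Choose an action that the output plays with probability at least $1/2$ in state $s_k$ at horizon 1. Each of the events $\theta^1\ge\bar\theta+2/n$ and $\theta^1\le\bar\theta-2/n$ has conditional probability at least $1/2-2n^{-3/4}$. On one of them, if the instance is valid, the chosen action is suboptimal by at least $D^1/n$.

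Thus the instance is valid and the gap is at least $D^1/(2n)$ with probability at least
$$\mathbb P(\mathcal E_T)\big(\tfrac12-2n^{-3/4}\big)-p_0 .$$
This exceeds $1/3$ when $C_0$ is large. Finally,
$$\frac{D^1}{2n}\ge\frac{H\kappa^{T+2}}{T+2}>H(2mT)^{-CT}$$
for a universal constant $C$. $\square$

### B.2 Greedy Sweeps

**Proof of Theorem 4(b).** Let
$$k=d-2,\qquad n=\big\lceil2(10mT^2)^{1/k}\big\rceil,\qquad\kappa=\frac1{8kn^2}.$$

*The instance.* Let $J=\{0,1/n,\dots,1\}$, and take $U=J^k$ as the action set. For every function $f:U\to J$, there is a state $s_f$ with
$$\phi(s_f,a)_i=\frac{a_i}{2k}\quad(i\le k),\qquad\phi(s_f,a)_{d-1}=\frac14-\frac{\|a\|_2^2}{4k}+\kappa f(a).$$
The remaining mass, which is nonnegative, lies on class $d$.

For $h\ge T+2$, let $\zeta^h=e_{d-1}$. For $h\le T+1$, draw a uniformly random table $\Gamma^h:U\to U$. Class $i\le k$ moves to $s_f$ with $f=\Gamma^h_i$. The classes $d-1$ and $d$ move to $s_f$ with $f\equiv1$ and $f\equiv0$, respectively.

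Suppose that $w_{d-1}-w_d=D>0$ and $w_i-w_d=D\theta_i$ for $i\le k$, where $\theta\in U$. Then
$$\langle\phi(s_f,a),w\rangle=w_d+D\Big(\frac14+\frac{\|\theta\|_2^2-\|a-\theta\|_2^2}{4k}+\kappa f(a)\Big).$$
The action $a=\theta$ is therefore best, by a margin of at least $\kappa D$. By backward induction, $w^{\star,h}$ has this form, with
$$\theta^{T+2}=0,\qquad\theta^h=\Gamma^h(\theta^{h+1}),\qquad D^h=(H-T-1)\kappa^{T+2-h}.$$

*A greedy rule reads few entries.* Consider the rule that is greedy for $x$. If $x_{d-1}=x_d$, its choice at $s_f$ does not depend on $f$.

Otherwise, divide $\langle\phi(s_f,a),x\rangle$ by $|x_{d-1}-x_d|$. The result is $\pm\kappa f(a)$ plus a sum of quadratics in the separate coordinates $a_i$. These quadratics do not depend on $f$, and their second differences on $J$ have absolute value $4\kappa$.

Each coordinate of a maximizer must bring its quadratic within $\kappa$ of its maximum on $J$. At most two points of $J$ do so: two adjacent points in the concave case, and the endpoints in the convex case.

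In all cases, the answer at horizon $h$ is determined by at most $2^k$ entries of $\Gamma^h$, whose positions depend only on $x$. We reveal these entries to the algorithm.

*One horizon per sweep.* Let $\mathcal F_t$ be generated by the seed, the entries revealed in the first $t$ sweeps, and the tables $\Gamma^h$ with $h\ge h_t$. Let $\mathcal E_t$ be the event that the entry $\theta^{h_t}$ of $\Gamma^{h_t-1}$ is unrevealed after $t$ sweeps.

On $\mathcal E_t$, the point $\theta^{h_{t+1}}$ is conditionally uniform on $U$. The positions read in the first $t+1$ sweeps are $\mathcal F_t$-measurable, and there are at most $2^kmT$ of them per table. Hence
$$\mathbb P(\mathcal E_T)\ge1-\frac{2^kmT^2}{|U|}\ge0.9 .$$

On $\mathcal E_T$, the point $\theta^1$ is uniform given $\mathcal F_T$. At a fixed state $s_f$ at horizon 1, the output gives $\theta^1$ mass greater than $1/2$ with conditional probability at most $1/|U|\le0.1$. So, with probability at least $0.8$, the gap is at least
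$$\frac{\kappa D^1}2\ge\frac{H\kappa^{T+2}}{2(T+2)} .$$
Since $1/\kappa\le72k(10mT^2)^{2/k}$ and $k\ge d/3$, the claim follows. $\square$

**Proof of Corollary 1.** The upper bound follows from Theorem 1(b) and backward induction.

For the lower bound, at least one sweep is necessary. Indeed, a state may offer a choice between two absorbing classes, an unknown one of which earns reward 1 at every horizon.

Enlarge $C_d$ so that $m\ge\max\{d^d,L\}$, and suppose that $T\ge1$ sweeps suffice. If $T\ge H-1$ or $T>dL$, there is nothing to prove. Otherwise $T\le m^2$, so $\log(2mT)\le4\log m$. We also have $\log d\le(\log m)/d$.

For greedy sweeps, Theorem 4(b) now gives $L\le5CT(\log m)/d$. For arbitrary sweeps, Theorem 4(a) gives $L\le4CT\log m$. $\square$
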